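# Termination of First-Order Rules at Functional Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely branching Algebraic Functional Systems (AFSs) that are *passive*: their rules contain no abstractions or applications, but may have arbitrary simple types. For left-linear passive AFSs, termination in the presence of β-reduction is equivalent to two first-order conditions: the rules terminate together with vacuous β-steps, and a certain graph on types has no odd cycle. Without left-linearity this fails, and we determine the signatures over which termination of the untyped rules always suffices. As an application, a finite left-linear polymorphic first-order system whose patterns hide no type variables terminates at all simple types, together with β, if and only if it terminates at arrow-free types.

## 1. Introduction

A terminating first-order term rewrite system (TRS) remains terminating when it is combined with the simply typed λ-calculus [3, 15]. This classical theorem assumes that all sorts are base types.

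In the AFSs for which Kop and van Raamsdonk [12] develop dynamic dependency pairs, a rule may look first-order and still have a functional type. Two examples from their paper are

$$\mathsf{if}(\mathsf{true},F,G)\to F \qquad\text{and}\qquad \mathsf A(\mathsf B(F))\to F,$$

where $F,G:o\Rightarrow o$ and $\mathsf B(F):o$. Neither rule has a first-order dependency pair. Yet the first is harmless, while the second loops in the presence of β. Such rules are the reason for the second kind of dependency pair in [12], and they arise whenever a polymorphic selector is used on functions.

We call an AFS *passive* if its rules are built from function symbols and variables only. Such rules can move, copy and compare functions, but cannot call or create them. We ask: *when does a passive AFS terminate, and can this be determined without looking at λ-terms?* For finitely branching systems we prove the following.

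- A **left-linear** passive AFS terminates if and only if an explicit first-order system $\mathcal R^K$ terminates and a relation on types, defined from $\mathcal R^K$, is positive (Theorem 4.6).
- **Without left-linearity** this is false. We give three rules that terminate as an untyped TRS and never take a function out of a data structure, but loop together with β. We then characterise the signatures over which termination of the untyped rules always suffices (Theorem 7.3).
- For finite left-linear **polymorphic** TRSs whose patterns hide no type variables, instantiating type variables by functional types and adding β does not affect termination (Theorem 8.2). Neither left-linearity nor the condition on patterns can be dropped.

These results do not depend on how the first-order system is proved terminating.

***Paper Setup.*** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the criterion and proves it necessary. Section 5 gives a computability argument for all passive AFSs. We apply it to left-linear systems in Section 6, to arbitrary passive systems in Section 7, and to polymorphic ones in Section 8.

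## 2. Background and Related Work

*In this section we locate the question among the known results.*

***First-order rules and β.*** Breazu-Tannen and Gallier [3] and Okada [15] treat rules over base types. Dougherty [4] obtains a version for untyped terms which respect the arities of the function symbols. In these settings a rewrite step cannot create a β-redex. As Blanqui points out [2, Section 1], the argument based on this fact does not extend to symbols with polymorphic types. The simply typed case of [3, 15] is a special case of Theorem 7.3.

***Positivity.*** Mendler [14] shows that the λ-calculus with recursive type equations terminates exactly when the equations are positive. In terms of rewriting, this concerns the passive rules $\mathsf{unfold}(\mathsf{fold}(x))\to x$. The loop in Lemma 4.7 and the fixed point construction in Theorem 5.4 adapt his ideas. For general rules, one must also find out which types can be recovered from which others.

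***Higher-order methods.*** The general schema and computability closure [9, 1, 2] and static dependency pairs [6, 8] handle rules that need not be passive. They give sufficient conditions, which combine a restriction on where functional variables occur with an analysis of recursive calls. Fuhs and Kop [5] pass part of a higher-order system to a first-order prover, provided that this part also has first-order types. Dynamic dependency chains do characterise termination of left-linear AFSs [12], but they involve arbitrary λ-terms and β-steps. We know of no earlier first-order characterisation for passive systems.

## 3. Preliminaries

*In this section we introduce passive AFSs, mostly in the notation of [12].*

***Terms and Rules.*** Types are built from base types with $\Rightarrow$. A function symbol $f:[\sigma_1\times\dots\times\sigma_n]\Rightarrow\tau$ of the signature $\mathcal F$ has *argument types* $\sigma_i$ and *output type* $\tau$. Any of these may be functional. Terms are the well-typed expressions $x$, $\lambda x.s$, $s\cdot t$ and $f(s_1,\dots,s_n)$, modulo α-conversion.

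A *pattern* is a term without abstractions and applications. A *passive AFS* is a set $\mathcal R$ of rules $l\to r$, where $l$ and $r$ are patterns of the same type, $l$ is not a variable, and $FV(r)\subseteq FV(l)$. The relation $\to$ consists of rule steps and β-steps, in any context. The *erasure* of $\mathcal R$ is the unsorted first-order TRS obtained by forgetting types.

The sets $\mathcal F$ and $\mathcal R$ may be infinite. *Throughout, all AFSs are passive and finitely branching*: every term has finitely many one-step reducts. Hence a terminating term $t$ has a maximal reduction length $\mathrm{ht}(t)$. Also, the union of $\to$ and the strict subterm relation $\rhd$ is well-founded on terminating terms.

***Caps and Aliens.*** We use the customary decomposition of terms [9]. *Cap contexts* are given by
$$G::=\Box\mid f(t_1,\dots,G,\dots,t_n),$$
with arbitrary *side terms* $t_j$. If $t=G[a]$ and $a$ is a variable, abstraction or application, this occurrence of $a$ is an *alien* of $t$. A step $G[l\gamma]\to G[r\gamma]$ is a *cap step*. Every other step rewrites an alien.

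We call $\mathcal R$ *cap-terminating* if every term whose aliens terminate is itself terminating. In that case $f(\vec s)$ terminates whenever all $s_i$ do.

**Lemma 3.1.** *If the aliens of $t$ terminate, then so do the aliens of its reducts, and every infinite reduction from $t$ has infinitely many cap steps.*

*Proof.* After one step, each alien is an old alien or a subterm of a reduct of one. If no cap steps occur from some term $t'$ onwards, all further steps take place at or below the finitely many alien positions of $t'$. As those aliens terminate, the reduction is finite. ∎

## 4. The Criterion

*In this section we identify two ways in which β-reduction destroys termination. For left-linear systems they will turn out to be the only ones.*

### 4.1. Vacuous β-steps

Let $T$ be the least set of types that contains all base types, argument types and output types, and contains $\sigma$ and $\rho$ whenever it contains $\sigma\Rightarrow\rho$.

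**Definition 4.1 (Companion).** The *companion* $\mathcal R^K$ is the following many-sorted first-order TRS. Its sorts are the types in $T$. Its symbols are those of $\mathcal F$ and, for each $\tau=\sigma\Rightarrow\rho$ in $T$, two unary symbols $K_\tau:[\rho]\Rightarrow\tau$ and $@_\tau:[\tau]\Rightarrow\rho$. Its rules are those of $\mathcal R$ and all rules
$$@_\tau(K_\tau(x))\to x.$$

Read $K_\tau(q)$ as $\lambda z.q$ with $z$ fresh, and $@_\tau(q)$ as $q\cdot c$ for a fixed variable $c:\sigma$. Under this *vacuous reading*, every step of $\mathcal R^K$ becomes a step of the AFS.

**Lemma 4.2.** *If $\mathcal R$ terminates, or if its erasure terminates, then $\mathcal R^K$ terminates.*

*Proof.* In the first case use the vacuous reading. In the second, delete all sorts and all symbols $K$ and $@$. A step with a rule of $\mathcal R$ becomes a step of the erasure. The other steps leave the erased term unchanged and decrease the size of the original. ∎

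**Example 4.3.** Consider Toyama's rules [16]:
$$\mathsf f(0,1,x)\to\mathsf f(x,x,x),\qquad \mathsf g(y,z)\to y,\qquad \mathsf g(y,z)\to z.$$
Let all terms in the first rule have type $o$, and all terms in the other two type $o\Rightarrow o$. As a two-sorted TRS this terminates, since the two halves cannot interact. But $t=@(\mathsf g(K(0),K(1)))$ reduces to both $0$ and $1$, so $\mathsf f(t,t,t)$ loops in $\mathcal R^K$.

### 4.2. Storing Functions

**Definition 4.4 (Positive Relation).** The *type graph* of a relation $Q$ on types has the types as nodes, and the following edges:

- a negative edge from $\sigma\Rightarrow\rho$ to $\sigma$;
- a positive edge from $\sigma\Rightarrow\rho$ to $\rho$;
- a positive edge from $\tau$ to $\sigma$ whenever $\tau\mathrel Q\sigma$.

A path, which may repeat nodes, is *odd* if it has an odd number of negative edges. We call $Q$ *positive* if no type has an odd path to itself.

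**Definition 4.5 (Storing).** For $\sigma,\tau\in T$, we say that $\tau$ *stores* $\sigma$ if
$$D[q]\to^*_{\mathcal R^K}x$$
for some variable $x$ of sort $\sigma$, some first-order term $q$ of sort $\tau$, and some first-order one-hole context $D$ in which $x$ does not occur.

For the rule $\mathsf A(\mathsf B(F))\to F$, the type $o$ stores $o\Rightarrow o$. This closes an odd cycle.

**Theorem 4.6.** *A left-linear, finitely branching passive AFS $\mathcal R$ terminates if and only if $\mathcal R^K$ terminates and its storing relation is positive.*

Sufficiency is proved in Section 6. Necessity follows from Lemma 4.2 and the next lemma, neither of which needs left-linearity.

**Lemma 4.7.** *If storing is not positive, then $\mathcal R$ does not terminate.*

*Proof.* Let $\sigma$ have an odd path to itself. Fix a base type $\iota$ and variables $x:\sigma$ and $k:\sigma\Rightarrow\iota$. For every path from a type $\tau$ to $\sigma$ we construct a variable $y:\tau$ and terms $S:\tau$ and $U:\iota$ such that:

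1. $U[y:=S]\to^* C[k\cdot x]$ for a context $C$ without binders;
2. if the path is even, then $k\notin FV(S)$ and $x\notin FV(U)$; if it is odd, then $x\notin FV(S)$ and $k\notin FV(U)$.

For the empty path take $S=x$ and $U=k\cdot y$. Now prefix an edge from $\tau'$ to $\tau$. We define $S'$ and $U'$, taking $y':\tau'$ and all auxiliary variables fresh.

- If the edge is positive and $\tau'=\rho\Rightarrow\tau$, let $S'=\lambda z.S$ and $U'=U[y:=y'\cdot c]$.
- If $\tau'$ stores $\tau$ by $D[q]\to^*x'$, use the vacuous reading and let $S'=q[x':=S]$ and $U'=U[y:=D[y']]$.
- If the edge is negative and $\tau'=\tau\Rightarrow\rho$, let $S'=\lambda y.\,z\cdot U$ and $U'=z'\cdot(y'\cdot S)$, with variables $z:\iota\Rightarrow\rho$ and $z':\rho\Rightarrow\iota$.

In the first two cases $U'[y':=S']\to^*U[y:=S]$. In the third, $U'[y':=S']\to z'\cdot(z\cdot U[y:=S])$, and $x$ and $k$ change sides. So (1) and (2) are preserved.

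For the odd path from $\sigma$ to itself, put $W=\lambda x.\,U[y:=x]$ and $S_0=S[k:=W]$. By (2) and (1),
$$W\cdot S_0\;\to\;U[x:=S_0,\,y:=S_0]\;=\;U[y:=S][k:=W,\,x:=S_0]\;\to^*\;C'[W\cdot S_0]$$
for some context $C'$. ∎

## 5. Tracing Abstractions

*In this section we reduce termination to cap-termination and a positivity condition. Left-linearity is not assumed.*

### 5.1. Traces

To get an exact result, we follow aliens through actual reductions.

**Definition 5.1 (Trace).** A *pointed term* is a pair $(G,a)$ such that $a$ is an alien of $G[a]$. We write $(G,a)\leadsto(G',a')$ in three cases:

1. $a\to H[a']$ for a cap context $H$, and $G'=G[H]$;
2. $a'=a$, and $G'$ results from a step in a side term of $G$;
3. $a'=a$, there is a cap step $G[a]=H[l\gamma]\to H[r\gamma]=G'[a]$, and for some variable $y$ the two holes lie at the same position within $\gamma(y)$, at an occurrence of $y$ in $l$ and in $r$ respectively.

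A term $t$ *yields* an abstraction $v$ if $t=G[a]$ and $(D[G],a)\leadsto^*(\Box,v)$ for some pointed term $(G,a)$ and cap context $D$. Let $Y(t)$ be the set of abstractions that $t$ yields. A type $\tau$ *carries* $\sigma$ if some term of type $\tau$ yields an abstraction of type $\sigma$.

**Lemma 5.2.**

1. *$Y(f(s_1,\dots,s_n))\subseteq\bigcup_iY(s_i)$.*
2. *If $t\to t'$, then $Y(t')\subseteq Y(t)$.*
3. *A variable yields nothing. An abstraction yields itself, and everything it yields is a reduct of it.*
4. *Whatever an application yields is yielded by one of its one-step reducts.*

*Proof.* (1) The pointed alien lies in some $s_i$. Move $f$ and its other arguments into $D$.

(2) Let $(G',a')$ point at an alien of $t'$. If this alien is disjoint from the rewritten alien or cap redex of $t$, it has a predecessor by case 2. If it lies in the reduct of a rewritten alien, it has one by case 1. Otherwise it lies in the contractum $r\gamma$ of a cap step. Since $r$ is a pattern, it then lies in some $\gamma(y)$, and case 3 applies. So $(G,a)\leadsto(G',a')$ with $t=G[a]$, and therefore $(D[G],a)\leadsto(D[G'],a')$ for every cap context $D$.

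(3) Only case 1 changes the pointed alien. It does not apply to a variable, and it replaces an abstraction by a reduct. The empty trace shows $v\in Y(v)$.

(4) A trace from an application $a$ to an abstraction must use case 1. Its first use has the form $(G,a)\leadsto(G[H],a')$ with $a\to H[a']$. The rest of the trace shows that $H[a']$ yields the abstraction, with $D=G$. ∎

The carrying relation can be bounded by inspecting the rules. Call a set $Z$ of types *closed* if the following holds for every rule $l\to r$ and variable $y$ of $r$: if the types of $l$ and $y$ are in $Z$, then so is the type of every subterm of $l$ containing $y$.

**Lemma 5.3.** *If $Z$ is closed, $\sigma\in Z$ and $\tau$ carries $\sigma$, then $\tau\in Z$.*

*Proof.* Consider the property of $(G,a)$ that every subterm of $G[a]$ containing the pointed occurrence has its type in $Z$. It holds for $(\Box,v)$ when $v:\sigma$. It is preserved backwards along $\leadsto$: in case 1 the path to the hole is shortened, in case 2 it keeps its types, and in case 3 we use closedness. So it holds for the initial pair $(D[G],a)$, where it applies to the subterm $G[a]$ of type $\tau$. ∎

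### 5.2. Computability

**Theorem 5.4.** *If $\mathcal R$ is cap-terminating and carrying is positive, then $\mathcal R$ terminates.*

*Proof.* Fix a finite set $A$ of functional types. Let $\Lambda$ be the set of terms all of whose abstractions have types in $A$. Since $\mathcal R$ is passive, $\Lambda$ is closed under reduction. It is also closed under subterms, so $t\in\Lambda$ implies $Y(t)\subseteq\Lambda$. Every term lies in $\Lambda$ for some $A$, so it suffices to show that all terms in $\Lambda$ terminate.

We first find sets $C_\tau\subseteq\Lambda$ of terms of type $\tau$ such that, for $t\in\Lambda$ of type $\tau$:

> (∗) $t\in C_\tau$ if and only if $t$ terminates, and $s[x:=u]\in C_\rho$ for all $\lambda x.s\in Y(t)$ of any type $\sigma\Rightarrow\rho$ and all $u\in C_\sigma$.

The right-hand side mentions only the finitely many $C_\sigma$ and $C_\rho$ with $\sigma\Rightarrow\rho\in A$, so it is enough to solve (∗) for those. Say that $\tau$ depends negatively on $\sigma$ and positively on $\rho$ if $\tau$ carries $\sigma\Rightarrow\rho\in A$. The right-hand side of (∗) is antitone in its negative dependencies and monotone in its positive ones. Each dependency is a path of the corresponding parity in the type graph of the carrying relation.

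Treat the strongly connected components of the dependency relation bottom-up. As there are no odd cycles, each component splits into two parts such that, inside the component, positive dependencies stay within a part and negative ones cross. Order the sets by $\subseteq$ in one part and by $\supseteq$ in the other. Then (∗) defines a monotone map on a complete lattice, which has a fixed point.

Call the elements of the sets $C_\tau$ *computable*. For terms in $\Lambda$ we observe:

(a) *Variables are computable, and so are reducts of computable terms.* This follows from Lemma 5.2(3) and (2).

(b) *If all $s_i$ are computable, so is $f(\vec s)$.* This follows from cap-termination and Lemma 5.2(1).

(c) *If $t$ and $u$ are computable, so is $t\cdot u$.* Use induction on $\mathrm{ht}(t)+\mathrm{ht}(u)$. Reducts $t'\cdot u$ and $t\cdot u'$ are computable by (a) and the induction hypothesis. The only other possible step is a root β-step, whose result is computable by (∗) because then $t\in Y(t)$. So $t\cdot u$ terminates, and Lemma 5.2(4) gives the rest of (∗).

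(d) *If $s[x:=u]$ is computable for all computable $u$, so is $\lambda x.s$.* Taking $u=x$ gives termination. Each element of $Y(\lambda x.s)$ is some $\lambda x.s'$ with $s\to^*s'$, and $s'[x:=u]$ is computable by (a).

By induction on $t\in\Lambda$, the term $t\gamma$ is now computable whenever $\gamma$ maps variables to computable terms. Take for $\gamma$ the identity. ∎

## 6. Left-linear Systems

*In this section $\mathcal R$ is left-linear. We derive both hypotheses of Theorem 5.4 from the first-order conditions of Theorem 4.6.*

### 6.1. Intuition

A β-step becomes vacuous if its substitution is done in advance. We therefore carry each argument down to the abstractions that might receive it, and read
$$\mathsf g(\lambda x.s,\lambda x.t)\cdot u\qquad\text{as}\qquad @(\mathsf g(K(s[x:=u]),K(t[x:=u]))).$$
Pending arguments are kept on a stack, as in Krivine's machine [13]. This unfolding may go on forever, even for a term in normal form. However, left-linear rules inspect only a bounded part of it in each step, so finite approximations suffice.

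### 6.2. Surface Reduction

*Surface contexts* are given by $S::=\Box\mid f(t_1,\dots,S,\dots,t_n)\mid S\cdot u$. We write $\to_s$ for a step in a surface context. Surface steps are closed under substitution, and they include the cap steps.

For bookkeeping, some λ's may be *underlined*. Underlining is inherited by copies. By left-linearity it never prevents a step.

As in Kashima's proof of standardisation [10], define $s\gg t$ by recursion on $t$:

- $s\gg x$ if $s\to_s^*x$;
- $s\gg f(\vec t\,)$ if $s\to_s^*f(\vec s)$ with each $s_i\gg t_i$;
- $s\gg t_1\cdot t_2$ if $s\to_s^*s_1\cdot s_2$ with each $s_i\gg t_i$;
- $s\gg\lambda x.t'$ if $s\to_s^*\lambda x.s'$ with $s'\gg t'$, where both λ's or neither are underlined.

**Lemma 6.1.**

1. *$\gg$ is reflexive, and $s\to_s^*s'\gg t$ implies $s\gg t$.*
2. *If $s\gg t$ and $\delta\gg\gamma$ pointwise, then $s\delta\gg t\gamma$.*
3. *If $p$ is a linear pattern and $s\gg p\gamma$, then $s\to_s^*p\delta$ for some $\delta\gg\gamma$.*
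4. *If $s\gg t\to t'$, then $s\gg t'$. In particular, $s\to^*t$ implies $s\gg t$.*

*Proof.* Part (1) is immediate from the definition. Part (2) follows by induction on $t$; for $t=x$ we have $s\delta\to_s^*\delta(x)\gg\gamma(x)$. Part (3) follows by induction on $p$, since the arguments of a function symbol are in surface position and have disjoint variables.

For (4), induction on the position of the step reduces the claim to root steps. If $t=l\gamma$ and $t'=r\gamma$, then $s\to_s^*l\delta\to_sr\delta\gg r\gamma$ by (3) and (2). If $t=(\lambda x.t_1)\cdot t_2$, then $s\to_s^*(\lambda x.s_1)\cdot s_2$ with $s_i\gg t_i$. Hence $s\to_s^*s_1[x:=s_2]\gg t_1[x:=t_2]$. ∎

### 6.3. First-Order Approximations

Terms may use types outside $T$. Let $|\tau|=\tau$ for $\tau\in T$, and $|\sigma\Rightarrow\rho|=|\rho|$ otherwise. For $\tau\notin T$, both $K_\tau(q)$ and $@_\tau(q)$ stand for $q$. In each sort we fix two distinct variables $\bot$ and $\star$.

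A *stack* $E$ is either empty, written $\varepsilon$, or has the form $(\sigma\Rightarrow\rho,u)::E'$ with $u:\sigma$.

**Definition 6.2 (Approximation).** Let $t$ be a term of type $\tau'$, and $q$ a term of $\mathcal R^K$ of sort $|\tau'|$. We define $q\succeq_k(t,E)$ by recursion, first on $k\in\mathbb N$ and then on $t$.

- If $t=f(\vec t\,)$, it means that $q=f(\vec q)$ with each $q_i\succeq_k(t_i,E)$.
- If $t=s\cdot u$ with $s:\tau$, it means that $q=@_\tau(q')$ with $q'\succeq_k(s,(\tau,u)::E)$.
- If $t=\lambda x.s:\tau$, $E=(\tau,u)::E'$ and $k>0$, it means that $q=K_\tau(q')$ with $q'\succeq_{k-1}(s[x:=u],E')$.
- If $t$ is an underlined abstraction and $E=\varepsilon$, it means that $q=\star$.
- In all other cases it holds for every $q$.

By the same recursion, $\succeq_{k+1}$ is contained in $\succeq_k$. Choosing $\bot$ in the last clause gives a *canonical* $q\succeq_k(t,E)$ for all $k,t,E$. It contains no $\star$ if nothing in $t$ or $E$ is underlined.

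**Lemma 6.3.** *If $q\succeq_{k+1}(t,E)$ and $t\to_st'$, then $q\to^*_{\mathcal R^K}q'\succeq_k(t',E)$ for some $q'$.*

*Proof.* Use induction on the surface context. For a root step from $t=(\lambda x.s)\cdot u$, we have $q=@_\tau(K_\tau(q'))$ with $q'\succeq_k(s[x:=u],E)$. This reduces to $q'$, or equals $q'$ if $\tau\notin T$.

For a root step $l\gamma\to r\gamma$, linearity gives $q=l\delta$ with $\delta(y)\succeq_{k+1}(\gamma(y),E)$ for each variable $y$ of $l$. Take $q'=r\delta$.

For a step inside $s$ in $s\cdot u$, use the induction hypothesis with the extended stack. For a step inside an argument of $f$, use it for that argument, and use ${\succeq_{k+1}}\subseteq{\succeq_k}$ for the others. ∎

**Lemma 6.4.** *If $\mathcal R$ is left-linear and $\mathcal R^K$ terminates, then $\mathcal R$ is cap-terminating.*

*Proof.* Suppose that $t_0\to t_1\to\cdots$ is infinite and that the aliens of $t_0$ terminate. We construct terms $s_i\gg t_i$, starting with $s_0=t_0$.

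If $t_i\to t_{i+1}$ is not a cap step, take $s_{i+1}=s_i$, using Lemma 6.1(4). A cap step can be written $H[l]\gamma\to H[r]\gamma$, where the side terms of $H$ are distinct fresh variables. Then $H[l]$ is a linear pattern, so Lemma 6.1 gives
$$s_i\to_s^*H[l]\delta\to_sH[r]\delta=:s_{i+1}\gg t_{i+1}.$$
By Lemma 3.1 we obtain a surface reduction from $t_0$ with infinitely many cap steps, in which all aliens terminate.

Say that $q$ *represents* $s$ if it is obtained from $s$ by replacing each alien $a$ by some $q_a\succeq_{\mathrm{ht}(a)}(a,\varepsilon)$. Some $q$ represents $t_0$. By left-linearity, a cap step is matched by exactly one step on a representing term. A surface step $a\to_sa'$ in an alien is matched, by Lemma 6.3, by
$$q_a\to^*q'\succeq_{\mathrm{ht}(a)-1}(a',\varepsilon).$$
Every alien $b$ of $a'$ has $\mathrm{ht}(b)\le\mathrm{ht}(a)-1$, so $q'$ represents $a'$. Thus we obtain an infinite reduction in $\mathcal R^K$, a contradiction. ∎

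**Lemma 6.5.** *If $\mathcal R$ is left-linear and $\tau$ carries $\sigma\ne\tau$, then $\tau$ stores $\sigma$.*

*Proof.* Let $t:\tau$ yield $v:\sigma$ by a trace starting in $D[t]$. Since $\sigma\neq\tau$, the context $D$ is not empty. Hence $\sigma$ is an output type and $\tau$ an argument type, and both are in $T$.

Underline all λ's in $t$ and none in $D$. Along the trace, all λ's of the pointed alien are underlined, so $D[t]$ reduces to an underlined abstraction. By Lemma 6.1(4) it also reduces to an underlined abstraction $v'$ by surface steps, say $k$ of them.

The canonical approximation of $(D[t],\varepsilon)$ at level $k$ has the form $D'[q]$, where $q$ has sort $\tau$ and $D'$ contains no $\star$. By Lemma 6.3, $D'[q]\to^*q'\succeq_0(v',\varepsilon)$. This forces $q'$ to be the variable $\star$ of sort $\sigma$. ∎

*Proof of Theorem 4.6.* Necessity was shown in Section 4. Conversely, $\mathcal R$ is cap-terminating by Lemma 6.4. Carrying is positive by Lemma 6.5, as positive self-loops do not affect the parity of paths. Theorem 5.4 applies. ∎

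In the following case, which includes Mendler's rules, the criterion is effective.

**Corollary 6.6.** *For finite left-linear passive AFSs whose right-hand sides are all variables, termination is decidable in polynomial time.*

*Proof.* Let $\tau\mathrel Q\sigma$ if, for some rule $l\to x$ of type $\sigma$, a subterm of $l$ containing $x$ has type $\tau$. We claim that $\mathcal R$ terminates exactly if $Q$ is positive.

By linearity $Q$ is contained in storing, so Lemma 4.7 gives necessity. For sufficiency, steps of $\mathcal R^K$ decrease size, so Lemma 6.4 gives cap-termination. Each set $\{\tau\mid\tau\mathrel{Q^*}\sigma\}$ is closed, so carrying is contained in $Q^*$ by Lemma 5.3. Now apply Theorem 5.4.

Cycles in the type graph of $Q$ use only subexpressions of types occurring in the rules. An odd one can be found by a reachability test on pairs of such a type and a parity. ∎

## 7. Systems that are not Left-linear

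*In this section we show that equality tests give a third source of non-termination, and determine the signatures over which the companion alone decides termination.*

### 7.1. A Counterexample

The next example is in the spirit of Klop's counterexample to confluence [11]. There a fixed point combinator is available. Here we produce its effect with simply typed terms.

**Example 7.1.** Write $\varphi$ for $o\Rightarrow o$, and consider the symbols
$$\mathsf h:[\varphi]\Rightarrow\varphi,\quad \mathsf a:[o]\Rightarrow\varphi,\quad \mathsf b:[\varphi]\Rightarrow o,\quad \mathsf s:[o]\Rightarrow o,\quad \mathsf f:[o\times o\times o]\Rightarrow o$$
with the rules
$$\mathsf h(F)\to F,\qquad \mathsf h(F)\to\mathsf a(\mathsf b(F)),\qquad \mathsf f(y,\mathsf s(y),z)\to\mathsf f(z,z,z).$$

*The erasure terminates.* We use semantic labelling [17]. In $\mathbb N$, interpret $\mathsf s$ as successor, $\mathsf h,\mathsf a,\mathsf b$ as the identity, and $\mathsf f$ and the variables as $0$. Rewriting preserves values. Label an occurrence of $\mathsf f$ with $0$ if its first two arguments have equal values, and with $1$ otherwise. Every step becomes a step of the system whose last rule is $\mathsf f_1(y,\mathsf s(y),z)\to\mathsf f_0(z,z,z)$. This terminates by the recursive path ordering with $\mathsf f_1>\mathsf f_0$ and $\mathsf h>\mathsf a,\mathsf b$. By Lemma 4.2, $\mathcal R^K$ terminates too.

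*Storing is positive.* An odd cycle would require that $o$ stores $\varphi$. Fix a variable $x:\varphi$. Every step of $\mathcal R^K$ preserves the property that each occurrence of $x$ lies within a subterm of sort $o$: the $\mathsf h$-rules remove no such subterm, and the other rules have sort $o$. So a term with this property cannot reduce to $x$.

*The AFS does not terminate.* Let
$$\omega=\lambda x.\,\mathsf s(\mathsf a(x)\cdot x),\qquad t=\mathsf h(\omega)\cdot\mathsf b(\omega),\qquad u=\mathsf a(\mathsf b(\omega))\cdot\mathsf b(\omega).$$
Then $t\to u$, and also $t\to\omega\cdot\mathsf b(\omega)\to\mathsf s(u)$. Therefore
$$\mathsf f(t,t,t)\to^*\mathsf f(u,\mathsf s(u),t)\to\mathsf f(t,t,t).$$

### 7.2. Safe Signatures

**Definition 7.2.** Let $\geq_{\mathcal F}$ be the least preorder on types in which the output type of each symbol is above its argument types, and let $\approx$ be the associated equivalence. The signature $\mathcal F$ is *safe* if $\approx$ is positive.

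Signatures that use only base types are safe. So are all signatures for which $\approx$ is the identity.

**Theorem 7.3.** *For a signature $\mathcal F$ the following are equivalent, where $\mathcal R$ ranges over all finitely branching passive AFSs over $\mathcal F$:*

1. *$\mathcal F$ is safe;*
2. *$\mathcal R$ terminates whenever $\mathcal R^K$ does;*
3. *$\mathcal R$ terminates whenever its erasure does.*

*Proof.* (2) implies (3) by Lemma 4.2.

For (3) implies (1), suppose that the type graph of $\approx$ has an odd cycle. For each of its $\approx$-edges, from $\tau$ to $\sigma\ne\tau$, choose a cap context $C$ of type $\tau$ with a hole of type $\sigma$, and a cap context $D$ of type $\sigma$ with a hole of type $\tau$. Use distinct fresh variables as side terms. The finitely many rules $D[C[x]]\to x$ have a terminating erasure, and they make these edges storing edges. By Lemma 4.7, (3) fails.

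For (1) implies (2), let $\mathcal F$ be safe. If a subterm $u$ of a pattern $l$ contains $y$, the type of $u$ lies between those of $l$ and $y$ in $\geq_{\mathcal F}$. So every $\approx$-class is closed. By Lemma 5.3, carrying is contained in $\approx$, and is therefore positive, *for every passive AFS over a safe signature*. By Theorem 5.4, it remains to derive cap-termination from termination of $\mathcal R^K$.

*A finite unfolding.* Equal subterms must now receive equal translations, so we replace approximations by a function $\Phi$:

$$\begin{aligned}
\Phi(f(t_1,\dots,t_n),E)&=f(\Phi(t_1,E_1),\dots,\Phi(t_n,E_n)),\\
\Phi(s\cdot u,E)&=@_\tau(\Phi(s,(\tau,u)::E))&&\text{if }s:\tau,\\
\Phi(\lambda x.s,(\tau,u)::E)&=K_\tau(\Phi(s[x:=u],E))&&\text{if }\lambda x.s:\tau,\\
\Phi(t,E)&=\bot&&\text{otherwise.}
\end{aligned}$$

Here $E_i=E$ if the type of $t_i$ is $\approx$-equivalent to the output type of $f$, and $E_i=\varepsilon$ otherwise.

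We use $\Phi(t,E)$ only when $E$ *fits* the type of $t$. The empty stack fits every type, and $(\sigma\Rightarrow\rho,u)::E$ fits $\tau'$ if $\tau'\approx(\sigma\Rightarrow\rho)$ and $E$ fits $\rho$. All recursive calls preserve this condition.

*The recursion is well-founded.* Add symbols $\pi_{\tau',\tau}:[\tau']\Rightarrow\tau$ for all $\tau'\approx\tau$. This does not change $\approx$. Let $\mathcal R_0$ consist of the rules
$$\pi_{\tau,\tau}(x)\to x,\qquad \pi_{\tau',\tau}(f(x_1,\dots,x_n))\to\pi_{\sigma_i,\tau}(x_i),$$
the latter for all $f:[\sigma_1\times\dots\times\sigma_n]\Rightarrow\tau'$ in $\mathcal F$ with $\sigma_i\approx\tau'\approx\tau$. This system is left-linear and finitely branching, and the steps of its companion decrease size. Its carrying relation is positive, as noted above. So $\mathcal R_0$ terminates by Lemma 6.4 and Theorem 5.4.

Let $t^\pi$ result from $t$ by recursively replacing each application $s\cdot u$, where $s:\tau$, by $\pi_{\tau,\tau}(s^\pi)\cdot u^\pi$. This commutes with substitution. For $w:\tau'$ define
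$$P(w,\varepsilon)=w,\qquad P(w,(\tau,u)::E)=P(\pi_{\tau',\tau}(w)\cdot u^\pi,E).$$
Measure a call $\Phi(t,E)$ by the term $P(t^\pi,E)$.

- A call from the first clause takes a strict subterm of the measure if $E_i=\varepsilon$, and performs one $\mathcal R_0$-step on it otherwise.
- A call from the second clause preserves the measure and decreases the size of $t$.
- A call from the third clause performs a $\pi$-step and a β-step on the measure.

As ${\to_{\mathcal R_0}}\cup{\rhd}$ is well-founded, $\Phi$ is well defined.

*Simulation.* For a pattern $p$ of type $\tau$ we have
$$\Phi(p\gamma,E)=p\delta\qquad\text{with}\qquad\delta(y)=\Phi(\gamma(y),E_y),\tag{†}$$
where $E_y=E$ if the type of $y$ is equivalent to $\tau$, and $E_y=\varepsilon$ otherwise. Indeed, types descend in $\geq_{\mathcal F}$ along a path in $p$, so the stack survives exactly if the two ends of the path have equivalent types. In particular, the two sides of a rule receive the same $\delta$.

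Let $\rightrightarrows$ be parallel reduction: the least reflexive relation which is compatible with the term constructors, has $(\lambda x.s)\cdot u\rightrightarrows s'[x:=u']$ whenever $s\rightrightarrows s'$ and $u\rightrightarrows u'$, and has $l\gamma\rightrightarrows r\gamma'$ whenever $l\to r\in\mathcal R$ and $\gamma\rightrightarrows\gamma'$. It contains $\to$. As usual, $s\rightrightarrows s'$ and $u\rightrightarrows u'$ imply $s[x:=u]\rightrightarrows s'[x:=u']$. Extend it pointwise to stacks. We claim:
$$\text{if }t\rightrightarrows t'\text{ and }E\rightrightarrows E',\text{ then }\Phi(t,E)\to^*_{\mathcal R^K}\Phi(t',E').$$

We use induction along the recursion of $\Phi(t,E)$.

- If the root of $t$ is not contracted, the same clause of $\Phi$ applies to both sides. Corresponding recursive calls are related by $\rightrightarrows$, so the induction hypothesis applies.
- For a root β-step, $\Phi(t,E)=@_\tau(K_\tau(\Phi(s[x:=u],E)))$. This reduces to $\Phi(s[x:=u],E)$, and by the induction hypothesis to $\Phi(s'[x:=u'],E')$.
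- For a root rule step, (†) and the induction hypothesis give $\Phi(l\gamma,E)=l\delta\to r\delta\to^*\Phi(r\gamma',E')$.

Thus $t\mapsto\Phi(t,\varepsilon)$ maps every step to a possibly empty reduction of $\mathcal R^K$. By (†) it maps a cap step to exactly one step. If $\mathcal R^K$ terminates, no reduction has infinitely many cap steps, and Lemma 3.1 gives cap-termination. ∎

## 8. Polymorphism

*In this section we apply the results to polymorphic rules, viewed as infinite AFSs in the manner of [12, Section 10.2].*

Fix some type constructors, such as $\mathsf{nat}$ and $\mathsf{list}(\cdot)$, at least one of them nullary. A *polymorphic TRS* $\mathcal P$ is a finite set of well-typed passive rules whose types and declarations are built from type variables and type constructors, without arrows. Each symbol occurrence carries its type instance. We require the type variables of a right-hand side to occur in the left-hand side.

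Type variables may be instantiated by closed types built from the type constructors and $\Rightarrow$. A type headed by a constructor, such as $\mathsf{list}(\mathsf{nat}\Rightarrow\mathsf{nat})$, counts as a base type. Let $\mathcal P^\Rightarrow$ be the AFS of all instances of $\mathcal P$; it is passive and finitely branching. Let $\mathcal P^0$ be the many-sorted first-order TRS of its arrow-free instances. Finally, $\mathcal C_\epsilon$ consists of the rules $\mathsf p(x,y)\to x$ and $\mathsf p(x,y)\to y$, with a fresh $\mathsf p$ for each sort.

**Definition 8.1.** $\mathcal P$ is *transparent* if the following holds for every rule $l\to r$: when a variable $y$ of $r$ occurs in a strict subterm $u$ of $l$, all type variables in the type of $y$ occur in the type of $u$.

Pattern matching on lists, pairs and trees is transparent. So is matching on $\mathsf{append}$, as in its associativity rule. The root of $l$ is not restricted.

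**Theorem 8.2.** *For a polymorphic TRS $\mathcal P$, the AFS $\mathcal P^\Rightarrow$ terminates in each of the following cases:*

1. *$\mathcal P$ is transparent and left-linear, and $\mathcal P^0$ terminates;*
2. *all declarations have the form $[\alpha\times\dots\times\alpha]\Rightarrow\alpha$, and $\mathcal P^0$ terminates;*
3. *$\mathcal P$ is transparent, and $\mathcal P^0\cup\mathcal C_\epsilon$ terminates.*

*Conversely, termination of $\mathcal P^\Rightarrow$ implies termination of $\mathcal P^0$.*

*Proof.* The converse holds by inclusion.

Map types to arrow-free types by $(\sigma\Rightarrow\rho)^\circ=\rho^\circ$ and $d(\tau_1,\dots,\tau_n)^\circ=d(\tau_1^\circ,\dots,\tau_n^\circ)$. Applying this to all type instances, and deleting $K$ and $@$, maps the terms of $(\mathcal P^\Rightarrow)^K$ to terms of $\mathcal P^0$. As in Lemma 4.2, the companion therefore terminates if $\mathcal P^0$ does. In case (2) the relation $\approx$ is the identity, so Theorem 7.3 completes the proof.

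Now let $\mathcal P$ be transparent. For a functional type $\sigma$, let $Z$ be the set of types with $\sigma$ as a subexpression, possibly below type constructors. Consider an instance of a rule $l\to r$ by a type substitution $\theta$, and a variable $y$ of $r$ whose instantiated type is in $Z$. As the original type of $y$ has no arrows, $\sigma$ occurs in $\theta(\alpha)$ for one of its type variables $\alpha$. By transparency, all strict subterms of $l$ containing $y$ have instantiated types in $Z$. So $Z$ is closed.

By Lemma 5.3, a type carries only its own subexpressions. Every edge of the type graph thus leads to a subexpression, and every negative edge to a strict one. Hence carrying is positive. By Theorem 5.4 only cap-termination remains, and in case (1) this is Lemma 6.4.

In case (3), the map $(\cdot)^\circ$ shows that the many-sorted TRS $\mathcal P^\Rightarrow\cup\mathcal C_\epsilon$, with all types as sorts, terminates. We use Gramlich's translation [7] on terms with terminating aliens. Put $\psi(f(\vec t\,))=f(\psi(\vec t\,))$. For an alien $a$ with one-step reducts $w_1,\dots,w_n$, in a fixed order, put
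$$\psi(a)=\mathsf p(\psi(w_1),\dots\mathsf p(\psi(w_n),\bot)\dots).$$
This is well defined by induction on ${\to}\cup{\rhd}$. A cap step is mapped to a step with the same rule, and a step in an alien to at least one $\mathcal C_\epsilon$-step. So all terms with terminating aliens terminate. ∎

**Example 8.3.** The $\mathsf{if}$ and $\mathsf{append}$ rules of [12, Section 10.2] are transparent and left-linear. Their erasure terminates by the recursive path ordering, hence so does $\mathcal P^0$. This one first-order proof covers all type instances, together with β.

Both restrictions in case (1) are needed. With $\mathsf A:[o]\Rightarrow\alpha$ and $\mathsf B:[\alpha]\Rightarrow o$, the rule $\mathsf A(\mathsf B(x))\to x$ is left-linear but not transparent. Example 7.1, with a type variable in place of $\varphi$, is transparent but not left-linear. In both cases $\mathcal P^0$ terminates and $\mathcal P^\Rightarrow$ does not.

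## 9. Conclusion

For finitely branching left-linear passive AFSs, β-reduction adds exactly two obstacles to termination. Vacuous β-steps connect sorts that were separate, and stored functions can close an odd cycle of types. Both are visible in the first-order system $\mathcal R^K$. Without left-linearity there is a further obstacle, but over safe signatures termination of $\mathcal R^K$ is still necessary and sufficient.

We have not obtained an exact criterion for individual non-left-linear systems over unsafe signatures. In particular, Example 7.1 is not confluent, and we do not know whether confluence can replace left-linearity in Theorem 8.2(1).

## References

1. F. Barbanera, M. Fernández and H. Geuvers. Modularity of strong normalization in the algebraic-λ-cube. *J. Funct. Program.* 7(6), 1997.
2. F. Blanqui. Termination of rewrite relations on λ-terms based on Girard's notion of reducibility. *Theoret. Comput. Sci.* 611, 2016. arXiv:1509.00649.
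3. V. Breazu-Tannen and J. Gallier. Polymorphic rewriting conserves algebraic strong normalization. *Theoret. Comput. Sci.* 83(1), 1991.
4. D. Dougherty. Adding algebraic rewriting to the untyped lambda calculus. *Inform. and Comput.* 101(2), 1992.
5. C. Fuhs and C. Kop. Harnessing first order termination provers using higher order dependency pairs. *FroCoS*, 2011.
6. C. Fuhs and C. Kop. A static higher-order dependency pair framework. *ESOP*, 2019. arXiv:1902.06733.
7. B. Gramlich. Generalized sufficient conditions for modular termination of rewriting. *Appl. Algebra Engrg. Comm. Comput.* 5, 1994.
8. L. Guo, K. Hagens, C. Kop and D. Vale. Higher-order constrained dependency pairs for (universal) computability. *MFCS*, 2024. arXiv:2406.19379.
9. J.-P. Jouannaud and M. Okada. A computation model for executable higher-order algebraic specification languages. *LICS*, 1991.
10. R. Kashima. A proof of the standardization theorem in λ-calculus. Research report, Tokyo Institute of Technology, 2000.
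11. J. W. Klop. *Combinatory Reduction Systems*. PhD thesis, Utrecht University, 1980.
12. C. Kop and F. van Raamsdonk. Dynamic dependency pairs for algebraic functional systems. *Log. Methods Comput. Sci.* 8(2:10), 2012. arXiv:1205.2519.
13. J.-L. Krivine. A call-by-name lambda-calculus machine. *Higher-Order Symb. Comput.* 20, 2007.
14. N. P. Mendler. Inductive types and type constraints in the second-order lambda calculus. *Ann. Pure Appl. Logic* 51, 1991.
15. M. Okada. Strong normalizability for the combined system of the typed lambda calculus and an arbitrary convergent term rewrite system. *ISSAC*, 1989.
16. Y. Toyama. Counterexamples to termination for the direct sum of term rewriting systems. *Inform. Process. Lett.* 25, 1987.
17. H. Zantema. Termination of term rewriting by semantic labelling. *Fund. Inform.* 24, 1995.
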